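# Order-Optimal Control Effort for Practical Fixed-Time Consensus of Strict-Feedback Agents with Output-Only Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the least control effort with which strict-feedback agents of order $n\ge3$ can follow a leader to within a small radius $\varepsilon$ when they observe only their own states and their neighbors' outputs. The disturbances are bounded and Lipschitz and may act in every layer. The leader's output and its first two derivatives are bounded, and the nonlinearities have bounded slopes in all states other than the output. On every directed graph in which the leader reaches all followers, and over all well-posed deterministic causal protocols, the least worst-case mean-square effort is of order $\kappa\,\varepsilon^{-(n-2)}$, where $\kappa$ is an explicit graph invariant. The least steady-state peak input is of order $(D/\sqrt\varepsilon)^{n-2}$, where $D$ is the depth of the graph. The constants depend on neither the graph nor $\varepsilon$. The lower bounds hold even when the dynamics are known. They are attained by a model-free backstepping protocol, using a common clock and a precomputed schedule, that reaches the radius in a prescribed time from every initial state. On grids with one follower linked to the leader, the optimal effort per agent stays bounded as the grid grows exactly when the dimension exceeds $2(n-2)$. On a chain of $N$ integrator agents, every stabilizing linear time-invariant protocol is suboptimal by a factor of order at least $N$.

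**Keywords:** Multi-agent Systems; Fixed-time Consensus; Optimal Control; Fundamental Limitations; Backstepping Control

## 1. Introduction

Leader-follower consensus of high-order nonlinear agents involves two competing demands. The followers should be close to the leader after a time that does not depend on their initial states, in the spirit of fixed-time stability [1]. They should also spend little control effort, although their dynamics are uncertain and their information is local.

Reinforcement learning has become a common way to address both demands. Optimized backstepping assigns a quadratic index and an actor-critic pair to each layer of a strict-feedback system [2], and it has been extended to consensus [3]. Delshad and Babazadeh [4] consider a demanding version of the problem. Their agents have arbitrary order, disturbances with bounded derivatives enter every layer, and only outputs are exchanged over a directed graph. They aim at a tunable consensus radius, reached in fixed time with optimized effort. However, their analysis does not relate the radius to the size of the input or compare the cost with that of other controllers. Recent inverse-optimal designs [5] construct a cost for which a fixed-time law is optimal, which leaves the optimum of a given cost undetermined. Funnel and prescribed performance control [6–8] enforce a chosen accuracy without a model, but do not identify the least effort that a network needs for it.

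Known performance limits concern more restricted settings. Disturbance amplification in vehicle strings is established in [9, 10] for linear time-invariant (LTI) control. The dimension-dependent coherence laws of [11, 12] concern linear local feedback on lattices under stochastic forcing. Farnam and Sarlette [13] prove an impossibility result that covers nonlinear and time-varying controllers. It assumes identical controllers along a chain, and a finite communication speed is part of the model. The limits on prescribed-time regulation in [14] concern the accumulated gain of a single loop.

This paper solves the accuracy-effort problem raised by the setting of [4], up to constant factors. The key observation is that a first-layer disturbance can hide an agent's control action from its neighbors for a short time. The agent can shorten this time only by spending effort. Information about the leader therefore travels at a finite speed that must be paid for, although the links have no noise or delay. The contributions are the following.

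- For $n\ge3$ and small $\varepsilon$, the optimal worst-case mean-square effort and peak input are determined on every directed graph rooted at the leader, as is the optimal quadratic cost when control is cheap (Theorem 2). The result assumes bounded exogenous signals and bounded slopes (Assumptions 2 and 3). It covers all well-posed deterministic causal protocols, including those that know the model.
- A model-free protocol attains these orders and reaches the radius in a prescribed time from every initial state (Theorem 1). Learning the dynamics can thus improve the worst-case steady-state effort by at most a constant factor. Unlike the controller of [4], the protocol needs a common clock and a schedule computed from the graph.
- On grids with one follower linked to the leader, the critical dimension for bounded effort per agent is $2(n-2)$. The growth rate is found below, at and above this dimension (Example 2).
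- On a chain of $N$ integrator agents, stabilizing LTI protocols lose a factor of order at least $N$ in mean-square effort (Theorem 3).

Several ingredients are borrowed. The barrier recursion follows [7], and the fading of the initial state is in the spirit of [15]. Signaling through the plant goes back to Witsenhausen [16], and sending quantized innovations is standard in control over channels [17]. The speed of information along relays has been studied for stochastic channels [18, 19]. The use of an integral inequality in Theorem 3 follows the approach of [9, 10]. No result of [4] is used.

## 2. Preliminaries

Throughout, $n$ is the order of the agents, and
$$m=n-2,\qquad q=2(n-2).$$
Statements involving $q$ assume $n\ge3$. The notation $X\asymp Y$ means $cY\le X\le CY$ for positive constants whose dependence is stated in each case.

### 2.1. A barrier inequality

Let $\phi(\xi)=\xi/(1-\xi^2)$. This is an odd increasing bijection from $(-1,1)$ onto $\mathbb R$.

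**Lemma 1.** Let $0<\sigma(t)\le1$. Let $\xi:[t_0,t_1)\to(-1,1)$ be locally absolutely continuous with $|\sigma\dot\xi+\phi(\xi)|\le K$ almost everywhere. Then, for $t_0<t<t_1$,
$$|\phi(\xi(t))|\le\max\{K,|\phi(\xi(t_0))|\},\qquad |\phi(\xi(t))|\le K+\frac1{t-t_0}.$$

**Proof.** See Appendix A.

### 2.2. The communication graph and its relay cost

The directed graph $\mathcal G$ has a leader $0$ and followers $1,\dots,N$. Follower $i$ observes the outputs of its in-neighbors $\mathcal N_i\subset\{0,\dots,N\}\setminus\{i\}$.

**Assumption 1.** Every follower can be reached from the leader along a directed path.

The *depth* $D$ is the largest distance from the leader to a follower. Each follower has an effort weight $w_i>0$.

**Definition 1.** A vector $\ell\in(0,1]^N$ is a *schedule* if every follower $i$ is the end of a directed path from the leader whose followers, including $i$, have total $\ell$-value at most $1$. The *relay cost* of the graph is
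$$\kappa=\min\Big\{\sum_{i=1}^N w_i\,\ell_i^{\,1-q}:\ \ell\text{ is a schedule}\Big\}.\tag{1}$$

The constant vector $\ell_i=1/D$ is a schedule. The minimum exists because the constraints are closed and the objective diverges as any $\ell_i\to0$.

For a schedule $\ell$, let $\varrho_i$ be the least total $\ell$-value of a path from the leader to $i$, with $\varrho_0=0$. Every follower then has a *parent* $\pi(i)\in\mathcal N_i$ such that
$$\varrho_i=\varrho_{\pi(i)}+\ell_i\le1.\tag{2}$$

**Lemma 2.** The relay cost of $\mathcal G$ is the least relay cost of a spanning tree rooted at the leader. For a tree, $\kappa$ is the sum of $K_i$ over the children of the leader, where
$$K_i=\Big[w_i^{1/q}+\Big(\sum_{l\text{ child of }i}K_l\Big)^{1/q}\Big]^q.$$
For unit weights, every graph satisfies $\kappa\ge\max\{N,D^q\}$.

**Proof.** See Appendix B.

**Lemma 3.** Let the followers form the grid $\{1,\dots,L\}^p$, $L\ge16$, with two-way nearest-neighbor links and unit weights. Let exactly one follower observe the leader. Then, with $N=L^p$ and constants depending only on $p$ and $q$,
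$$\kappa\asymp\begin{cases}N^{q/p},&p<q,\\ N(\log N)^q,&p=q,\\ N,&p>q.\end{cases}$$

**Proof.** See Appendix C.

## 3. Problem Formulation

The followers have the strict-feedback dynamics considered in [4]:
$$\dot x_{ik}=x_{i(k+1)}+f_{ik}(x_{i1},\dots,x_{ik})+d_{ik}(t),\quad k=1,\dots,n,\qquad y_i=x_{i1}.\tag{3}$$
Here $x_{i(n+1)}=u_i$ is the input, $n\ge2$, and each $f_{ik}$ is continuously differentiable. The leader's output is $y_0$. The tracking errors are $z_i=y_i-y_0$, and $\|z\|=\max_i|z_i|$.

**Assumption 2.** For a constant $M>0$, the signals $y_0$, $\dot y_0$ and $d_{ik}$ are bounded by $M$ on $[0,\infty)$, and $\dot y_0$ and $d_{ik}$ are $M$-Lipschitz.

Such signals are called *admissible*. A strict-feedback leader with bounded state and bounded Lipschitz disturbances has an admissible output for some $M$. Conversely, every admissible $y_0$ is the output of an unforced integrator chain with first-layer disturbance $\dot y_0$.

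**Assumption 3.** There are a constant $\Lambda$ and a nondecreasing function $\psi$ such that, for all $i$ and $k$,
$$\Big|\frac{\partial f_{ik}}{\partial x_{ij}}\Big|\le\Lambda\quad(2\le j\le k),\qquad |f_{ik}(a,0,\dots,0)|+|f_{i1}'(a)|\le\psi(|a|).$$

A function $\psi$ exists for every finite network. It is named only to make the estimates uniform in $N$. The nonlinearities in the examples of [4] satisfy Assumption 3, which is needed here only for statements about effort.

A *protocol* gives each follower a deterministic causal rule, possibly with internal states, that produces $u_i$ from $t$, $x_i$ and $(y_l)_{l\in\mathcal N_i}$. The rules may be nonlinear, time-varying and different for different followers. They may be designed with full knowledge of the graph, of $M$ and of all $f_{ik}$. A *solution* consists of absolutely continuous plant states, locally integrable inputs and internal states that obey (3) and these rules. Solutions need not be unique.

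**Definition 2.** A protocol is *well-posed* if it has the following two properties.

- **(P1) Local solvability.** Let a solution driven by admissible signals be given on $[0,t_0]$, $t_0\ge0$, and let $S$ be a set of followers. Continue the outputs of the other agents as given $C^1$ functions. Continue each disturbance in $S$ continuously, either as a given function of time or, in the first layer, as $d_{i1}=\beta_i(t)-x_{i2}$ with $\beta_i$ given. Then the closed-loop equations of $S$ can be solved on a slightly longer interval.
- **(P2) No finite escape.** Every solution driven by admissible signals on a bounded interval $[0,t_1)$ extends to $[0,t_1]$.

Property (P1) is ordinary local existence. Standard existence theorems give it for controllers described by continuous differential equations, for locally bounded discontinuous controllers in the sense of Filippov, and for periodically sampled controllers.

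For a well-posed protocol, define the radius, the mean-square effort, the peak input and, for $\lambda>0$, the quadratic cost:
$$\Omega=\sup\limsup_{t\to\infty}\|z(t)\|,\qquad E=\sup\limsup_{t\to\infty}\frac1t\int_0^t\sum_iw_iu_i^2,$$
$$U=\sup\lim_{t\to\infty}\operatorname*{ess\,sup}_{s\ge t}\max_i|u_i(s)|,\qquad J_\lambda=\sup\limsup_{t\to\infty}\frac1t\int_0^t\Big(\|z\|^2+\lambda\sum_iw_iu_i^2\Big).$$
Each supremum is over initial states, admissible signals and solutions. Let $E^*(\varepsilon)$ and $U^*(\varepsilon)$ be the infima of $E$ and $U$ over well-posed protocols with $\Omega\le\varepsilon$. Let $J^*_\lambda$ be the infimum of $J_\lambda$ over all well-posed protocols.

The objective is to find the order of these three values and to attain it without knowing the $f_{ik}$. The radius is to be reached by a prescribed time $T$ from every initial state.

## 4. Distributed Control Design

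Fix $T\in(0,1]$, a frame length $0<h\le T/20$ and a schedule $\ell$. Put
$$\tau_i=h\ell_i,\qquad t_{i\nu}=(\nu+\varrho_i)h,\quad\nu\in\mathbb Z.$$
Let $\vartheta:\mathbb R\to[0,1]$ be a fixed $C^2$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[T/4,\infty)$.

In each frame, one integer describing the leader's motion passes down the tree of parents. Follower $i$ forwards it by adding a pulse to its output, which its children sample at $t_{i\nu}$. A backstepping loop makes the output precise near these instants and lets it be less precise in between.

### 4.1. Relaying the leader's output

Let $\tilde y(t)=\vartheta(t-T/2)y_0(t)$, extended by zero to $t<0$. With $\lfloor\cdot\rceil$ denoting rounding to a nearest integer, set
$$Q_\nu=\lfloor\tilde y(\nu h)/h^2\rceil,\qquad s_\nu=Q_\nu-2Q_{\nu-1}+Q_{\nu-2}.\tag{4}$$
Both vanish when $\nu h\le T/2$.

Let $B$ be the quadratic B-spline, that is, the convolution of three copies of the indicator of $[0,1]$. Define
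$$\Phi(x)=\tfrac72B(x-1)-\tfrac52B(x-2),\qquad b(x)=\big(\max\{0,1-x^2\}\big)^2.$$
The function $\Phi$ vanishes outside $(1,5)$. The pulse $b$ is $C^1$, with $b(0)=1$, $|b'|\le2$ and $|b''|\le8$. The common reference and the reference of follower $i$ are
$$r(t)=h^2\sum_\nu Q_\nu\,\Phi\Big(\frac th-\nu\Big),\qquad r_i(t)=r(t)+\tau_i^2\sum_\nu s_\nu\,b\Big(\frac{t-t_{i\nu}}{\tau_i}\Big).\tag{5}$$

Each follower evaluates (5) with its own copies of the integers. A follower whose parent is the leader computes them from (4). A follower with parent $l\ne0$ computes, for $\nu h>T/2$,
$$s_\nu=\Big\lfloor\frac{y_l(t_{l\nu})-r(t_{l\nu})}{\tau_l^2}\Big\rceil,\qquad Q_\nu=s_\nu+2Q_{\nu-1}-Q_{\nu-2}.\tag{6}$$

This rule is causal. Up to time $(\nu+1)h$, the function $r$ involves only $Q_\mu$ with $\mu<\nu$. By (2), the $\nu$th pulse of follower $i$ starts at $t_{i\nu}-\tau_i=t_{\pi(i)\nu}<(\nu+1)h$, which is when $s_\nu$ and $Q_\nu$ become available to it.

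In Lemmas 4–6, $r_i$ denotes the reference built from the true integers (4). Theorem 1 will show that all copies are correct.

**Lemma 4.** There is a constant $R$, depending only on $M$ and $T$, such that $|r_i|,|\dot r_i|\le R$ and $\dot r_i$ is $R$-Lipschitz. Moreover, $|r_i(t)-y_0(t)|\le(7+77M)h^2$ for $t\ge T$.

**Proof.** See Appendix D.

The time scale of the local loop is
$$\sigma_i(t)=\tfrac12\max\Big\{\tfrac T2-t,\ \tau_i+\min_\nu|t-t_{i\nu}|\Big\}.\tag{7}$$
It satisfies $\tau_i/2\le\sigma_i\le1$, $|\dot\sigma_i|\le1/2$ and $\sigma_i(T/4)\ge T/8$. For $t\ge T/2$ it is $h$-periodic, is at most $h$, and equals $\tau_i/2$ at each $t_{i\nu}$.

### 4.2. Step 1 of the backstepping design

In the rest of this section the index $i$ is dropped, except on $r_i$. The initial state is faded out through the offsets $o_k(t)=(1-\vartheta(t))x_k(0)$, which vanish for $t\ge T/4$. Define
$$\xi_1=\frac{x_1-r_i-o_1}{\sigma^2},\qquad\alpha_1=\eta-\sigma\phi(\xi_1),\tag{8}$$
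where $\eta=0$ on $[0,T/4]$ and $\dot\eta=-\phi(\xi_1)$ afterwards. The integrator $\eta$ allows an error of order $\sigma^2$ to be maintained with a bandwidth of only $1/\sigma$.

### 4.3. Steps $j=2,\dots,n$ of the backstepping design

The remaining virtual controls and the input are
$$\xi_j=\sigma^{j-3}(x_j-\alpha_{j-1}-o_j),\qquad\alpha_j=-\sigma^{2-j}\phi(\xi_j),\qquad u=\alpha_n.\tag{9}$$
Every $\xi_j$ vanishes at $t=0$, whatever the initial state. On the relatively open set where all $|\xi_j|<1$, the closed loop is piecewise continuous in $t$ and locally Lipschitz in $(x,\eta)$. It therefore has a unique maximal solution in this set, on an interval $[0,t_{\max})$.

Call a signal *settled* if it has both of the following properties:

1. It is essentially bounded on $[0,t_{\max})$.
2. If Assumption 3 holds, then for each $t_0>T/4$ it is essentially bounded on $[t_0,t_{\max})$ by a constant depending only on $t_0,n,M,T,\Lambda,\psi$.

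**Lemma 5.** The signals $\phi(\xi_1)$, $\alpha_1$ and $\dot\alpha_1$ are settled.

**Proof.** See Appendix E.

**Lemma 6.** For $j=2,\dots,n$, the signals $\phi(\xi_j)$ and $\sigma^{j-1}\dot\alpha_j$ are settled. Moreover, $t_{\max}=\infty$, and $x$, $\eta$ and $u$ are bounded.

**Proof.** See Appendix F.

## 5. Fixed-time Consensus and Optimality Analysis

In this section, a constant is *uniform* if it depends only on $n,M,T,\Lambda,\psi$. In particular, it is independent of the graph, the weights, the schedule, $h$ and the initial state.

**Theorem 1.** Let $n\ge2$ and let Assumptions 1 and 2 hold. The protocol (4)–(9) is well-posed. For every initial state, all states and inputs are bounded, and
$$\|z(t)\|\le(8+77M)h^2\qquad(t\ge T).\tag{10}$$
If Assumption 3 also holds, there is a uniform constant $C$ such that, for all $i$ and $t\ge T$,
$$|u_i(t)|\le C(h\ell_i)^{-m},\qquad\text{and, for }n\ge3,\qquad\frac1h\int_t^{t+h}u_i^2\le Ch^{-q}\ell_i^{1-q}.\tag{11}$$

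**Proof.** First drive every follower with the reference built from the true integers. By Lemma 6, the trajectories exist globally and are bounded, and $|y_i-r_i|<\sigma_i^2$ for $t\ge T/4$.

Let $\nu h>T/2$ and let $l$ be a follower. Since $\tau_l\le h$, only the $\nu$th pulse of $l$ can be nonzero at $t_{l\nu}$. Hence
$$\big|y_l(t_{l\nu})-r(t_{l\nu})-\tau_l^2s_\nu\big|<\sigma_l(t_{l\nu})^2=\tau_l^2/4.$$
By induction on $\nu$, rule (6) returns the true integers at every follower. These trajectories therefore form a solution of the actual closed loop.

Each bounded interval contains finitely many sampling instants. Between them, the closed loop consists of decoupled differential equations that are locally Lipschitz in the state. This gives (P1) and uniqueness. Since the unique solution is global, (P2) follows.

For $t\ge T$ we have $|y_i-r_i|<h^2$, so Lemma 4 gives (10). Under Assumption 3, Lemma 6 gives $|u_i|\le C'\sigma_i^{-m}$ for $t\ge T$, with $C'$ uniform. The bounds (11) now follow from $\sigma_i\ge\tau_i/2$ and
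$$\int_t^{t+h}\sigma_i^{-q}\le2\int_0^\infty\Big(\frac{\tau_i+s}2\Big)^{-q}ds=\frac{2^{q+1}}{q-1}\,\tau_i^{1-q}.\qquad\blacksquare$$

The next lemma shows that disturbances can force every protocol either to lose the leader or to pay for some schedule. The signals are said to be *at rest* at a given time if $y_0$, $\dot y_0$ and all $d_{ik}$ vanish there.

**Lemma 7.** Let $n\ge3$, let Assumptions 1–3 hold, and let $0<H\le1/2$. Consider a solution of a well-posed protocol on $[0,t_0]$, driven by admissible signals that are at rest at $t_0$. It has two continuations $A$ and $B$ to $[0,t_0+4H]$, both driven by admissible signals that are at rest at $t_0+4H$, such that one of the following holds.

**(a)** For some follower $i$,
$$z_i^A(t)-z_i^B(t)=\frac{MH^2}8\,b\Big(\frac{t-t_0-H}H\Big)\qquad\text{on }[t_0,t_0+2H].$$

**(b)** There are a schedule $\ell$ and intervals $I_i\subset[t_0,t_0+2H]$ of lengths $|I_i|=2H\ell_i$ such that, for every follower $i$,
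$$\int_{I_i}|u_i^A-u_i^B|\ge\gamma\,|I_i|^{1-m},\qquad\gamma=\frac{Me^{-1-n\Lambda}}{1+\Lambda}.$$

**Proof.** See Appendix G.

**Theorem 2.** Let $n\ge3$, let Assumptions 1–3 hold, and fix $T\in(0,1]$. There is a uniform $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $0<\lambda\kappa\le\varepsilon_0$,
$$E^*(\varepsilon)\asymp\frac{\kappa}{\varepsilon^{\,n-2}},\qquad U^*(\varepsilon)\asymp\Big(\frac D{\sqrt\varepsilon}\Big)^{n-2},\qquad J^*_\lambda\asymp(\lambda\kappa)^{2/n},\tag{12}$$
with uniform constants. Each upper bound is attained by (4)–(9), with $h$ and $\ell$ chosen independently of the $f_{ik}$. In the first two cases, $\|z(t)\|\le\varepsilon$ for all $t\ge T$ and all initial states.

**Proof.** The constant $\varepsilon_0$ is chosen so that the values below satisfy $h\le T/20$ and $H\le1/2$.

*Upper bounds.* Take $h^2=\varepsilon/(8+77M)$ in Theorem 1. A minimizer of (1) gives $E\le C\kappa h^{-q}$, and the schedule $\ell_i=1/D$ gives $U\le C(D/h)^m$. For the quadratic cost, take a minimizer of (1) and $h^{2n}=\lambda\kappa$. Since $q+4=2n$, both terms of $J_\lambda$ are at most a uniform multiple of $h^4=(\lambda\kappa)^{2/n}$.

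*Lower bounds for $E$ and $J_\lambda$.* Fix a well-posed protocol and any initial state, and put
$$F=\frac{\|z\|^2}{H^4}+\frac{H^q}\kappa\sum_iw_iu_i^2.$$
Consider the two continuations of Lemma 7, with integrals taken over $[t_0,t_0+4H]$. In case (a),
$$\int(F^A+F^B)\ge\frac{M^2H}{128}\int_{-1}^1b^2.$$
In case (b), the Cauchy–Schwarz inequality gives $\int_{I_i}|u_i^A-u_i^B|^2\ge\gamma^2|I_i|^{1-q}$. By (1),
$$\int(F^A+F^B)\ge\frac{H^q}\kappa\cdot\frac{\gamma^2}2(2H)^{1-q}\sum_iw_i\ell_i^{1-q}\ge2^{-q}\gamma^2H.$$
In either case, one continuation satisfies $\int F\ge4c_0H$ for a uniform $c_0>0$.

Start at $t_0=0$ with the signals at rest, keep this continuation, and repeat. The result is a single solution on $[0,\infty)$, driven by admissible signals, with
$$\liminf_{t\to\infty}\frac1t\int_0^tF\ge c_0.\tag{13}$$
If $\Omega\le\varepsilon$, take $H^4=2\varepsilon^2/c_0$. The first term of $F$ then has limiting average at most $c_0/2$. Hence $E\ge\frac12c_0\kappa H^{-q}$, a uniform multiple of $\kappa\varepsilon^{-m}$. For an arbitrary well-posed protocol, take $H^{2n}=\lambda\kappa$ and multiply (13) by $H^4$. This gives $J_\lambda\ge c_0(\lambda\kappa)^{2/n}$.

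*Lower bound for $U$.* Let $\Omega\le\varepsilon$ and take $H^2=32\varepsilon/M$. In case (a), keep a continuation with $\|z(t_0+H)\|\ge2\varepsilon$. In case (b), some $\ell_i$ is at most $1/D$, because every path to a deepest follower contains at least $D$ followers. For this $i$, keep a continuation with
$$\operatorname*{ess\,sup}_{I_i}|u_i|\ge\frac\gamma2|I_i|^{-m}\ge\frac\gamma2\Big(\frac D{2H}\Big)^m.$$
Repeat indefinitely. Since $\Omega\le\varepsilon$, case (a) is used only finitely often. Thus $U\ge\frac\gamma2(D/2H)^m$. $\blacksquare$

The protocol of Section 4 concentrates its effort in bursts. The last theorem shows that LTI control cannot match it, even for linear plants.

**Theorem 3.** Let $n\ge3$, $f_{ik}=0$, $w_i=1$ and $\mathcal N_i=\{i-1\}$, with $N\ge16$ and $0<\varepsilon\le M/16$. Suppose that each follower uses a finite-dimensional LTI rule, that the closed loop is exponentially stable, and that $\Omega\le\varepsilon$. Then
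$$E\ge c\,N^{q+1}\varepsilon^{-m},$$
where $c>0$ depends only on $n$ and $M$. In contrast, $E^*(\varepsilon)\asymp N^q\varepsilon^{-m}$ for $\varepsilon\le\varepsilon_0$.

**Proof.** The last statement follows from Theorem 2, since Lemma 2 gives $\kappa=N^q$.

Set all disturbances outside the first layer to zero. Write $v_0=y_0$ and $\dot v_i=d_{i1}$. In transfer function form,
$$y_i=G_iy_{i-1}+S_iv_i,\qquad u_i=s^n(y_i-v_i).$$
Put $S_0=1$, $P_{il}=G_i\cdots G_{l+1}S_l$ for $l<i$, and $G=G_N\cdots G_1$.

For $\omega\ge1$, the signals $v_l=\pm M\omega^{-2}\sin\omega t$ are admissible. Averaging the steady-state effort over all choices of signs gives, at $s=\mathrm j\omega$,
$$E\ge\frac{M^2\omega^q}2\Big[\sum_{i=1}^N|S_i-1|^2+\sum_{0\le l<i\le N}|P_{il}|^2\Big].$$
Let $\omega_0=\max\{1,(128E/(M^2N))^{1/q}\}$. For $\omega\ge\omega_0$, the bracket is at most $N/64$, so at most $N/16$ indices have $|S_i|<1/2$.

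Consequently, there are $K\ge N/2$ indices $0=l_1<\dots<l_K<N$ with $|S_{l_k}|\ge1/2$. Put $l_{K+1}=N$. Then $G$ is the product of the $K$ factors $P_{l_{k+1}l_k}/S_{l_k}$, whose squared moduli sum to at most $N/16\le K/8$. The arithmetic-geometric mean inequality gives
$$|G(\mathrm j\omega)|\le8^{-K/2}\le e^{-N/2}\qquad(|\omega|\ge\omega_0).\tag{14}$$

Let $a=\frac14\sqrt{M/\varepsilon}\ge1$. A sinusoidal leader of amplitude $M/(1+\omega^2)$ is admissible, so
$$|G(\mathrm j\omega)-1|\le\frac{1+\omega^2}{16a^2}\qquad\text{for all }\omega.$$
The maximum principle, applied to $(G(s)-1)/(1+s)^2$, yields $|G(a)|\ge3/4$. The same bound gives $|G(\mathrm j\omega)|\le2(1+\omega^2/a^2)$. The Poisson inequality for $\log|G|$ and (14) now give
$$\log\frac34\le\frac1\pi\int_{\mathbb R}\frac{a\log|G(\mathrm j\omega)|}{a^2+\omega^2}\,d\omega\le\log8-\frac N\pi\arctan\frac a{\omega_0}.$$
Hence $\arctan(a/\omega_0)\le8/N\le1/2$, and so $\omega_0\ge Na/9>1$. By the definition of $\omega_0$, this means $E\ge M^2N(Na/9)^q/128$. $\blacksquare$

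## 6. Case Studies

The following examples are analytical consequences of Section 5. They assume unit weights, Assumptions 1–3 with fixed $M,\Lambda,\psi$, and small $\varepsilon$.

**Example 1 (star and chain).** Let $n\ge3$. If every follower observes the leader, then $\kappa=N$, and the optimal effort per agent is of order $\varepsilon^{-(n-2)}$. On a directed chain it is of order $N^{2n-5}\varepsilon^{-(n-2)}$. For third-order integrator agents on a chain, the optimal total effort is of order $N^2/\varepsilon$, whereas stabilizing LTI protocols need at least a constant times $N^3/\varepsilon$.

**Example 2 (grids).** For the grids of Lemma 3 and $n\ge3$, Theorem 2 gives
$$\frac{E^*(\varepsilon)}N\asymp\frac1{\varepsilon^{n-2}}\times\begin{cases}N^{2(n-2)/p-1},&p<2(n-2),\\(\log N)^{2(n-2)},&p=2(n-2),\\1,&p>2(n-2),\end{cases}$$
with constants that also depend on $p$. For third-order agents, the effort per agent grows like $N$ on a line and like $(\log N)^2$ in the plane. It stays bounded in three dimensions. For agents of order four or more, it diverges on lines, planar grids and three-dimensional grids alike.

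**Example 3 (second-order agents).** For $n=2$, Theorem 1 gives $|u_i(t)|\le C$ for $t\ge T$, independently of the radius and the graph. The trade-off (12) therefore begins at order three. It cannot appear in second-order examples such as those simulated in [4].

## 7. Conclusion

For strict-feedback agents of order at least three that exchange only outputs, first-layer disturbances make the propagation of information costly. Under Assumptions 1–3, the optimal mean-square effort for a small radius is governed by the relay cost of the graph, and the optimal peak input by its depth. A model-free protocol attains both orders, with a suitable schedule for each, and reaches the radius in a prescribed time.

The constants have not been optimized and may be large. The uniform effort bounds apply after time $T$, and the input before $T$ depends on the initial state. The upper bounds rely on exact measurements and synchronized clocks, and the lower bounds concern worst-case guarantees for deterministic protocols. Measurement noise, unsynchronized clocks and randomized protocols are left for future work.

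## Appendix

### Appendix A: Proof of Lemma 1

The function $|\xi|$ decreases whenever $|\phi(\xi)|>K$. Suppose that $|\phi(\xi(t))|=K+\delta$ with $\delta>0$. Then $|\phi(\xi)|\ge K+\delta$ throughout $[t_0,t]$, which proves the first bound. On this interval, $|\xi|$ decreases at a rate of at least $\delta/\sigma\ge\delta$. Hence $\delta(t-t_0)<1$, which proves the second. $\blacksquare$

### Appendix B: Proof of Lemma 2

A schedule for a spanning tree is a schedule for $\mathcal G$. Conversely, a schedule for $\mathcal G$ is a schedule for its tree of parents (2).

In a tree, let $K_i$ be the optimal cost of the subtree rooted at $i$ when its path sums are at most $1$. By scaling, the optimal cost with path sums at most $\theta$ is $K_i\theta^{1-q}$. A leaf has $K_i=w_i$. Otherwise, with $\Sigma$ the sum of $K_l$ over the children of $i$,
$$K_i=\min_{0<\theta<1}\big[w_i\theta^{1-q}+\Sigma(1-\theta)^{1-q}\big]=\big(w_i^{1/q}+\Sigma^{1/q}\big)^q.$$

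For unit weights, $\ell_i\le1$ gives $\kappa\ge N$. Some path with $k\ge D$ followers has total $\ell$-value at most $1$. By convexity, these followers cost at least $k^q\ge D^q$. $\blacksquare$

### Appendix C: Proof of Lemma 3

Let $v_0$ be the follower that observes the leader.

*Upper bounds.* Let $J=\lceil\log_2L\rceil$. For $0\le j\le J$, let $X_j$ consist of the grid points whose coordinates are all congruent to $1$ modulo $2^j$. Put $X_{J+1}=\{v_0\}$. Then $|X_j|\le3^pN2^{-jp}$ for $j\le J$.

Join each point of $X_j$ to a point of $X_{j+1}$ by a path with at most $(p+1)2^j$ vertices. Let $Y_j$ be the union of these paths, so that $|Y_j|\le CN2^{j(1-p)}$. For positive $\theta_0,\dots,\theta_J$ with sum $1$, set
$$\ell_x=\min\Big\{\frac{\theta_j}{(p+1)2^j}:\ x\in Y_j\Big\}.$$
This is defined everywhere because $Y_0$ is the whole grid. Concatenating one path from each level shows that $\ell$ is a schedule. Choosing $\theta_j$ proportional to $2^{j(1-p/q)}$ gives
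$$\kappa\le CN\sum_{j=0}^J2^{j(q-p)}\theta_j^{1-q}=CN\Big(\sum_{j=0}^J2^{j(1-p/q)}\Big)^q.$$
This proves all three upper bounds.

*Lower bounds.* For $p\ne q$, use Lemma 2 and $D\ge L/2$. Now let $p=q$, fix a schedule, and redefine $J=\lfloor\log_2(L/8)\rfloor\ge1$.

At least $N/2$ vertices $v$ satisfy $|v-v_0|_\infty\ge L/8$. For each of them, fix a path from $v_0$ to $v$ of total $\ell$-value at most $1$. For $0\le j<J$, this path has at least $2^j$ vertices in the shell $2^j\le|x-v|_\infty<2^{j+1}$. Call $(v,j)$ *good* if the vertices of the path in this shell have total $\ell$-value at most $2/J$. At least $J/2$ indices are good for each $v$. If $g_j$ counts the good pairs with index $j$, then $\sum_jg_j\ge NJ/4$.

Put $\mu_j=4/(J2^j)$ and $n_j=\#\{x:\ell_x\le\mu_j\}$. The shell of a good pair contains at least $2^{j-1}$ vertices with $\ell_x\le\mu_j$. Each vertex lies in at most $2^{(j+2)p}$ shells of index $j$. Therefore $n_j\ge c\,g_j2^{j(1-p)}$. Summing a geometric series for each $x$ gives
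$$\sum_x\ell_x^{1-q}\ge(1-2^{1-q})\sum_j\mu_j^{1-q}n_j\ge c'J^{q-1}\sum_jg_j\ge\tfrac14c'NJ^q.\qquad\blacksquare$$

### Appendix D: Proof of Lemma 4

The B-spline satisfies $\sum_\nu B(x-\nu)=1$ and $\sum_\nu\nu B(x-\nu)=x-\frac32$. Hence $\sum_\nu P(\nu)\Phi(x-\nu)=P(x)$ for every affine $P$, and $\sum_\nu|\Phi(x-\nu)|\le6$. The function $\Phi$ is $C^1$ with a Lipschitz derivative.

There is $M'$, depending only on $M$ and $T$, that bounds $\tilde y$, its derivative and the Lipschitz constant of its derivative. Fix $t$, let $P$ be the tangent line of $\tilde y$ at $t$, and put $\delta_\nu=h^2Q_\nu-P(\nu h)$. Then
$$r=P+\sum_\nu\delta_\nu\,\Phi(\cdot/h-\nu),\qquad|\delta_\nu|\le\tfrac12(1+25M')h^2\quad\text{if }\nu h\in[t-5h,t].$$
It follows that $|r(t)-\tilde y(t)|\le(3+75M')h^2$. It also follows that $\dot r(t)$ and, almost everywhere, $\ddot r(t)$ are bounded in terms of $M'$.

Next, $|s_\nu|\le2+M'$, and at most two pulses are nonzero at any time. The pulse sum in (5) and its first two derivatives are thus bounded by $(2+M')$ times $2\tau_i^2$, $4\tau_i$ and $16$, respectively. This yields $R$.

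For $t\ge T$, every sample that affects $r_i(t)$ is taken in $[t-5h,t]\subset[3T/4,\infty)$, where $\tilde y=y_0$. There $M'$ may be replaced by $M$, which gives $|r_i(t)-y_0(t)|\le(3+75M)h^2+2(2+M)h^2$. $\blacksquare$

### Appendix E: Proof of Lemma 5

Lemma 1 has the following consequence:
$$\text{if }\sigma\dot\xi_j+\phi(\xi_j)\text{ is settled, then so are }\phi(\xi_j),\ \phi'(\xi_j)\text{ and }\sigma\dot\xi_j.\tag{E-1}$$
Indeed, its first bound gives property 1. Its second bound, applied from time $(t_0+T/4)/2$, gives property 2.

Put $g=f_1(r_i)+d_1-\dot r_i$ and $\zeta=(\eta+g)/\sigma$. Since $x_2=\alpha_1+o_2+\sigma\xi_2$, differentiation of (8) gives
$$\sigma\dot\xi_1=-\phi(\xi_1)+\zeta+\delta,\qquad\delta=\xi_2-2\dot\sigma\xi_1+\frac{f_1(x_1)-f_1(r_i)+o_2-\dot o_1}\sigma.\tag{E-2}$$
On $[0,T/4]\cap[0,t_{\max})$, both $\zeta$ and $\delta$ are bounded, because $\eta=0$, $\sigma\ge T/8$ and $x_1=r_i+o_1+\sigma^2\xi_1$.

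Let $\psi_1$ be the maximum of $|f_1|+|f_1'|$ on $[-R-1,R+1]$. Under Assumption 3, $\psi_1\le\psi(R+1)$. For $t\ge T/4$, the offsets vanish and $|x_1-r_i|<\sigma^2$. Hence
$$|\delta|\le2+\psi_1,\qquad|g|\le\psi_1+M+R,\qquad|\dot g|\le\psi_1R+M+R.$$
On this interval $\sigma\dot\zeta=-\phi(\xi_1)+\dot g-\dot\sigma\zeta$. The barrier term therefore cancels in the equation for $v=\zeta-\xi_1$:
$$\sigma\dot v=-(1+\dot\sigma)(v+\xi_1)+\dot g-\delta.$$
Since $1+\dot\sigma\ge1/2$, the function $|v|$ decreases whenever $|v|>1+2\sup|\dot g-\delta|$. Also $|v(T/4)|\le1+8\sup|g|/T$. Thus $\zeta$ and $\delta$ are settled, and (E-1) applies to (E-2). The remaining claims follow from
$$\alpha_1=\sigma\zeta-g-\sigma\phi(\xi_1),\qquad\dot\alpha_1=\dot\eta-\dot\sigma\phi(\xi_1)-\phi'(\xi_1)\sigma\dot\xi_1.\qquad\blacksquare$$

### Appendix F: Proof of Lemma 6

We use induction on $j$, starting from Lemma 5. With $\xi_{n+1}=o_{n+1}=0$, differentiation of (9) gives
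$$\sigma\dot\xi_j+\phi(\xi_j)=\xi_{j+1}+(j-3)\dot\sigma\xi_j+\sigma^{j-2}\big(f_j+d_j-\dot\alpha_{j-1}+o_{j+1}-\dot o_j\big).\tag{F-1}$$
The signal $\sigma^{j-2}\dot\alpha_{j-1}$ is settled by the preceding step. So are $x_1$, $x_2$ and
$$\sigma^{k-3}x_k=\xi_k-\phi(\xi_{k-1})+\sigma^{k-3}o_k,\qquad3\le k\le j.$$
Because $\sigma$ is bounded away from zero, $x_1,\dots,x_j$ are bounded, and so is $f_j$. Under Assumption 3,
$$|f_j|\le\psi(|x_1|)+\Lambda\sum_{k=2}^j|x_k|.$$
Since $\sigma\le1$, it follows that $\sigma^{j-2}f_j$ is settled. Thus the right side of (F-1) is settled, and (E-1) applies. The identity
$$\sigma^{j-1}\dot\alpha_j=(j-2)\dot\sigma\phi(\xi_j)-\phi'(\xi_j)\sigma\dot\xi_j$$
completes the induction.

All $\xi_j$ now stay in a compact subset of $(-1,1)$, and $x$, $\eta$ and $u$ are bounded. The continuation theorem for differential equations gives $t_{\max}=\infty$. $\blacksquare$

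### Appendix G: Proof of Lemma 7

*The two continuations.* In continuation $A$, the leader's output and all disturbances remain zero. It exists by (P1) and (P2). In continuation $B$, take
$$y_0^B(t)=\frac{MH^2}8\,b\Big(\frac{t-t_0-H}H\Big)\qquad(t\ge t_0),$$
which is admissible, and keep $d_{ik}=0$ for $k\ge2$. Write $\Delta_{ik}=x_{ik}^B-x_{ik}^A$ and
$$v_i=\dot\Delta_{i2}=\Delta_{i3}+f_{i2}(x_{i1}^B,x_{i2}^B)-f_{i2}(x_{i1}^A,x_{i2}^A).$$
The function $v_i$ is continuous because $n\ge3$.

Declare the leader *released* at $t_0$. During $[t_0,t_0+2H]$, each follower moves through the following phases in order, possibly without reaching the later ones.

1. *Asleep.* Until one of its in-neighbors is released, follower $i$ has $d_{i1}=0$ and copies its trajectory from $A$, including its input and internal states.
2. *Masked.* From that moment, its disturbance is $d_{i1}=x_{i2}^A(t)-x_{i2}^B$.
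3. *Released.* At the first time when $|v_i|=M$, follower $i$ is released, and $d_{i1}$ is then held constant.

A masked follower satisfies $\dot x_{i1}^B=x_{i2}^A+f_{i1}(x_{i1}^B)$. By uniqueness for this scalar equation, $y_i^B=y_i^A$ until release. The in-neighbors of an asleep follower are all asleep or masked. Its observations therefore agree with those in $A$, so the copied trajectory obeys its rule.

While follower $i$ is masked, $|\dot d_{i1}|=|v_i|\le M$. Thus $d_{i1}$ is $M$-Lipschitz, and $|d_{i1}|\le2HM\le M$. The signals constructed up to any time are admissible, since the disturbances can be continued as constants.

*Existence of $B$.* Between releases, apply (P1) to the set of followers that are not asleep, and take a maximal continuation that obeys the rules above. By (P2), it extends to its endpoint. If this endpoint is before $t_0+2H$, update the phases there. Every masked follower then has $|v_i|<M$, since $v_i=0$ when masking begins. By (P1) and continuity, the solution can be extended further, which contradicts maximality. So $B$ exists up to $t_0+2H$.

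On $[t_0+2H,t_0+4H]$, bring each $d_{i1}$ linearly to zero. The slopes are at most $M$. The solution continues by (P1) and (P2), and the signals end at rest.

*The alternative.* If some follower has not been released by $t_0+2H$, its outputs in $A$ and $B$ agree up to that time. This is case (a).

Otherwise, let $I_i$ be the interval during which follower $i$ is masked. It has positive length and starts when one of the in-neighbors of $i$ is released. Following these in-neighbors backwards strictly decreases the release time, so it leads to the leader. Along the resulting path, the intervals are consecutive and lie in $[t_0,t_0+2H]$. Therefore $\ell_i=|I_i|/(2H)$ is a schedule.

Fix $i$, put $\tau=|I_i|\le1$, and define on $I_i$
$$W=\sum_{k=2}^n\tau^{k-3}|\Delta_{ik}|.$$
On this interval $\Delta_{i1}=0$, and $W$ starts from zero. By (3), Assumption 3 and $\tau\le1$,
$$\dot W\le\Big(\frac1\tau+n\Lambda\Big)W+\tau^{n-3}|u_i^B-u_i^A|$$
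almost everywhere. At the release time, Gronwall's inequality gives
$$M=|v_i|\le|\Delta_{i3}|+\Lambda|\Delta_{i2}|\le(1+\Lambda)W\le(1+\Lambda)e^{1+n\Lambda}\,\tau^{n-3}\int_{I_i}|u_i^B-u_i^A|.$$
Since $3-n=1-m$, this is case (b). $\blacksquare$
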